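\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[text={5.35in,8.3in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fz}{\mathfrak z}
\newcommand{\fso}{\mathfrak{so}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\IR}{\mathbb R}

\begin{document}

\title[Geodesics as products of two exponentials]{Sub-Riemannian geodesics as products of two exponentials: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 53C17, 53C22; Secondary 53C30.}
\keywords{Sub-Riemannian geodesics, left-invariant distributions, abnormal curves, homogeneous metrics.}

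\begin{abstract}
Let the Lie algebra of a Lie group $G$ carry a non-degenerate, symmetric, $\Ad_G$-invariant form that is positive definite on a subspace $\fp$, and suppose that $\fp^\perp$ is a subalgebra. We give a short proof of the theorem of Jurdjevic, Markina and Silva Leite which expresses the unit speed geodesics of the resulting left-invariant sub-Riemannian structure as products of two exponentials, and describes the Riemannian geodesics of $G/K$ when $\fp$ is an $\Ad_K$-invariant complement to the Lie algebra of $K$. The proof uses neither the Maximum Principle, nor second order conditions for abnormal extremals, nor Hamilton--Jacobi theory. Its main step is one application of the finite dimensional implicit function theorem.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives an elementary proof of the main theorem of Jurdjevic, Markina and Silva Leite \cite[Theorem 1]{JML}, the result behind their description of quasi-geodesics on Stiefel manifolds. The theorem concerns a connected semi-simple Lie group $G$, a closed subgroup $K$ with Lie algebra $\fk$, and an $\Ad_K$-invariant subspace $\fp\subset\fg$ such that
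\[
\fg=\fp\oplus\fk,\qquad \fk\subseteq[\fp,\fp].
\]
Lengths are measured by a non-degenerate, symmetric, $\Ad_G$-invariant form that is positive definite on $\fp$. If $\fp^\perp$ is a subalgebra, the theorem says that the locally shortest horizontal curves of unit speed are
\begin{equation}\label{eq:main}
g(t)=g_0\,e^{t(P+Q)}e^{-tQ},\qquad P\in\fp,\quad \|P\|=1,\quad Q\in\fp^\perp,
\end{equation}
and that the Riemannian geodesics of $G/K$ are the projections of those with $P+Q\perp\fk$.

The computation that produces \eqref{eq:main} from the Hamiltonian equations is brief. The difficulty is to identify the solutions of these equations with the locally shortest curves, and the usual route to that passes through three general theorems. The Maximum Principle lifts a shortest curve to a normal or an abnormal extremal. The Goh condition, which rests on the second variation and an open mapping theorem involving its index, shows that for two step distributions the normal extremals suffice \cite{AS}. Finally, normal extremals are locally shortest, which is usually proved by solving a Hamilton--Jacobi equation \cite[Section 1.9]{Mt}. The proof in \cite{JML} appeals to the first two theorems and leaves the third implicit. The derivations of product formulas from principal bundles and foliations in \cite[Theorem 11.8]{Mt} and \cite{Al,GG} concern normal geodesics, and the recent treatment of compact groups in \cite[Section 3]{BHY} again invokes the Goh condition.

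We need none of the three theorems. To a shortest curve we attach an explicit subgroup of $G$ and a finite dimensional space of variations whose end-point map is a submersion into that subgroup. The implicit function theorem then gives \eqref{eq:main}, with no division into normal and abnormal cases (Proposition~\ref{prop:nec}). The converse comes from one estimate for small loops (Proposition~\ref{prop:suf}), and the statement about $G/K$ from the classical conservation law for Killing fields. Neither semi-simplicity nor the relation $\fk\subseteq[\fp,\fp]$ is used, so Theorem~\ref{th:main} is stated without them. As in \cite{JML}, the form may be indefinite on $\fg$.

Several ideas come from earlier work. The plan of making a shortest curve normal by passing to a subgroup is due to Hamenst\"adt, see \cite{Ha} and the account in \cite{GK}. The result closest to ours is Montgomery's \cite{Mo}, which carries out this plan for a compact group and the distribution orthogonal to a maximal torus. Gol\'e and Karidi \cite{GK} carried it out for two step nilpotent groups by induction on the dimension, and showed that it fails in general. What we add is a choice of subgroup and variations that works in one step for any subalgebra $\fp^\perp$, needs no compactness, and gives the geodesic equation of $G$ itself. This use of symmetry is in the spirit of Palais' principle \cite{Pa}. Proposition~\ref{prop:suf} follows the strategy of J\'o\'zwikowski and Respondek \cite{JR}, who compare energies by means of a quadratic estimate for the end-point; on a group that estimate takes a few lines. Lemma~\ref{lem:int}(a) is in essence the integration performed in \cite{JML}.

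\section{Horizontal curves and geodesics}

\subsection{Notation and standing assumptions}\label{sec:notation}

Let $G$ be a Lie group with identity $e$ and Lie algebra $\fg$. We write $gA$ and $Ag$ for the left and right translates of $A\in\fg$, and fix the sign of the bracket by $\Ad_{e^{A}}=e^{\ad A}$. Throughout, $\langle.\,,.\rangle$ is a non-degenerate, symmetric, $\Ad_G$-invariant bilinear form on $\fg$, it is positive definite on the subspace $\fp$, and $\fp^\perp$ is a subalgebra. Since
$\langle[\fp^\perp,\fp],\fp^\perp\rangle=\langle\fp,[\fp^\perp,\fp^\perp]\rangle=0$, we have
\begin{equation}\label{eq:split}
\fg=\fp\oplus\fp^\perp,\qquad [\fp^\perp,\fp]\subseteq\fp,\qquad[\fp^\perp,\fp^\perp]\subseteq\fp^\perp .
\end{equation}
We denote by $A_\fp$ the first component of $A$ in this splitting, and by $\|.\|$ any norm on $\fg$ that satisfies $\|A\|^2=\langle A,A\rangle$ on $\fp$.

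An absolutely continuous curve $g\colon[0,T]\to G$ is {\it horizontal} if its {\it control} $U=g^{-1}\dot g$ takes values in $\fp$. Its length is $\int_0^T\|U\|\,dt$, and it is {\it shortest} if no horizontal curve with the same end-points has smaller length. Horizontal curves can be reparametrized with constant speed, so all controls will be bounded measurable functions, identified when they agree almost everywhere. For two controls we put
\[
(V,W)=\int_0^T\langle V(t),W(t)\rangle\,dt.
\]

\begin{definition}
A sub-Riemannian geodesic is a horizontal curve of unit speed that is shortest on some interval around each interior point of its domain.
\end{definition}

We use the following standard facts about differential equations. On any Lie group, the equation $\dot x=xA(t)$, $x(0)=e$, with $A$ bounded and measurable, has a unique solution on $[0,T]$. When $A$ ranges over a finite dimensional vector space of such functions, $x(T)$ depends smoothly on $A$, and its differential at $A=0$ is $A\mapsto\int_0^TA\,dt$.

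For $P\in\fp$ and $Q\in\fp^\perp$ let $g_{P,Q}(t)=e^{t(P+Q)}e^{-tQ}$. The control of this curve is $P(t)=\Ad_{e^{tQ}}P$. By \eqref{eq:split} the curve is horizontal, with speed $\|P\|$. It also satisfies
\begin{equation}\label{eq:shift}
g_{P,Q}(s+t)=g_{P,Q}(s)\,e^{sQ}g_{P,Q}(t)e^{-sQ}=g_{P,Q}(s)\,g_{P(s),Q}(t).
\end{equation}

\subsection{Variations of a horizontal curve}

Fix a horizontal curve $g\colon[0,T]\to G$ of unit speed, with $g(0)=e$ and control $U$. For any control $V$, let $x_V$ be the solution of
\begin{equation}\label{eq:x}
\dot x=x\,\Ad_{g(t)}V(t),\qquad x(0)=e.
\end{equation}
By the product rule, $x_Vg$ is the horizontal curve from $e$ with control $U+V$. It ends at $g(T)$ if and only if $x_V(T)=e$. Define
\[
DV=\int_0^T\Ad_{g(t)}V(t)\,dt,\qquad U_L(t)=\big(\Ad_{g(t)}^{-1}L\big)_\fp\quad\text{for } L\in\fg .
\]
The invariance of the form gives
\begin{equation}\label{eq:dual}
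\langle L,DV\rangle=(U_L,V).
\end{equation}
The conditions $U_L=U$ and $U_L=0$ are the familiar equations of normal and abnormal curves on a Lie group, see for instance \cite{LD}. One calculation handles both.

\begin{lemma}\label{lem:int}
Let $L=P+Q$, with $P\in\fp$ and $Q\in\fp^\perp$.
\begin{itemize}
\item[(a)] $U_L=U$ if and only if $g=g_{P,Q}$.
\item[(b)] If $U_L=0$, then $L\in\fp^\perp$, $\Ad_{g(t)}L=L$ for all $t$, and $[L,U]=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $L(t)=\Ad_{g(t)}^{-1}L=U_L(t)+Q(t)$, with $Q(t)\in\fp^\perp$. Then $\dot L(t)=[L(t),U(t)]$. If $U_L$ is equal to $U$ or to $0$, this bracket is $[Q(t),U(t)]$, which lies in $\fp$ by \eqref{eq:split}. Hence $Q(t)=Q$ for all $t$.

When $U_L=0$ this says that $L(t)=Q$ is constant, and (b) follows. When $U_L=U$, the curve $h(t)=g(t)e^{tQ}$ satisfies $\dot hh^{-1}=\Ad_g(U+Q)=L$, so $h(t)=e^{tL}$ and $g=g_{P,Q}$. Conversely, if $g=g_{P,Q}$, then $L(t)=\Ad_{e^{tQ}}L=U(t)+Q$.
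\end{proof}

\subsection{Shortest curves}

\begin{proposition}\label{prop:nec}
Every shortest curve $g\colon[0,T]\to G$ of unit speed with $g(0)=e$ is equal to $g_{P,Q}$ for some unit vector $P\in\fp$ and some $Q\in\fp^\perp$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:int}(a) it is enough to show that $U$ belongs to the space $\cE=\{U_L:L\in\fg\}$. Put
\[
\fz=\{Z\in\fg:\ U_Z=0\},\qquad \fs=\{X\in\fz^\perp:\ [\fz,X]=0\}.
\]
Then $\fs$ is a subalgebra, by the Jacobi identity and because $\langle Z,[X,Y]\rangle=\langle[Z,X],Y\rangle$. Let $S$ be the connected Lie subgroup with Lie algebra $\fs$. We give $S$ its own manifold structure, so it need not be closed. Let
\[
\cE_0=\{W\in\cE:\ [\fz,W]=0\},\qquad \cF=\cE_0+\IR U.
\]

By Lemma~\ref{lem:int}(b), $\fp\subseteq\fz^\perp$ and $[\fz,U]=0$, so every $V\in\cF$ takes values in $\fs$. By the same lemma $\Ad_{g(t)}$ fixes $\fz$ pointwise, and hence preserves $\fs$. For $V\in\cF$, equation \eqref{eq:x} is therefore an equation on $S$, and we obtain a smooth map
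\[
F\colon\cF\to S,\qquad F(V)=x_V(T),
\]
whose differential at $0$ is $D\colon\cF\to\fs$.

We claim that $D\cE_0=\fs$. By \eqref{eq:dual}, $D$ takes values in $\fz^\perp$, and it is injective on $\cE$ because $\langle L,DU_L\rangle=(U_L,U_L)$. Since $\dim\cE=\dim\fg-\dim\fz=\dim\fz^\perp$, the map $D\colon\cE\to\fz^\perp$ is bijective. Thus any $X\in\fs$ is of the form $DU_L$. For $Z\in\fz\subseteq\fp^\perp$, the operator $\ad Z$ commutes with $\Ad_{g(t)}$ and, by \eqref{eq:split}, with the projection on $\fp$. Hence
\[
[Z,U_L]=U_{[Z,L]}\in\cE,\qquad D[Z,U_L]=[Z,X]=0 .
\]
Injectivity gives $[Z,U_L]=0$. So $U_L\in\cE_0$, which proves the claim.

By the implicit function theorem, $F^{-1}(e)$ is a manifold near $0$, with tangent space $\cF\cap\ker D$ at $0$. If $F(V)=e$, the curve $x_Vg$ has the same end-points as $g$, so its length is at least $T$. The Cauchy--Schwarz inequality then gives $(U+V,U+V)\ge T=(U,U)$. Differentiating along $F^{-1}(e)$ at this minimum, we get
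\[
(U,V)=0\qquad\text{for all } V\in\cF\cap\ker D.
\]
Now choose $W\in\cE_0$ with $DW=DU$, and take $V=U-W$. Then $(U,V)=0$, while $(W,V)=0$ by \eqref{eq:dual}. Therefore $(V,V)=0$, and $U=W\in\cE$.
\end{proof}

The passage to $S$ matters even in the simplest examples. If $\fg=\fso(n)$ with $n\ge4$, $\fp^\perp=\fso(n-1)$ and $g(t)=e^{tP}$, then $\fz\cong\fso(n-2)$ is not zero, so $D$ does not map onto $\fg$.

\begin{proposition}\label{prop:suf}
For every unit vector $P\in\fp$ and every $Q\in\fp^\perp$, all sufficiently short arcs of $g_{P,Q}$ are shortest.
\end{proposition}

\begin{proof}
Let $g=g_{P,Q}$ and $L=P+Q$. Left translations and conjugation by $e^{sQ}$ preserve horizontal curves and their lengths. By \eqref{eq:shift} it is therefore enough to consider $g$ on $[0,T]$, with $T\le1$ small. The letter $C$ will denote constants independent of $T$ and of the competing curve.

Take a horizontal curve from $e$ to $g(T)$ of length at most $T$. Parametrize it on $[0,T]$ with constant speed, and write its control as $U+V$. Then $\|U+V\|\le1$, so $A=\Ad_gV$ satisfies $\|A\|\le C\|V\|\le2C$. For small $T$ the loop $x_V$ thus stays in a fixed compact ball of exponential coordinates, $x_V=e^{\xi}$. In these coordinates \eqref{eq:x} reads
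\[
\dot\xi=\Phi(\xi)A,\qquad \xi(0)=\xi(T)=0,
\]
where $\Phi$ is a smooth matrix function with $\Phi(0)=\Id$. It follows that $\max\|\xi\|\le C\int_0^T\|V\|\,dt$. Since $\int_0^T\dot\xi\,dt=0$,
\[
\|DV\|=\Big\|\int_0^T\big(\Id-\Phi(\xi)\big)A\,dt\Big\|\le C\Big(\int_0^T\|V\|\,dt\Big)^2\le CT\,(V,V).
\]
By Lemma~\ref{lem:int}(a) and \eqref{eq:dual}, $(U,V)=\langle L,DV\rangle$. Hence
\[
0\ge(U+V,U+V)-(U,U)=(V,V)+2\langle L,DV\rangle\ge(1-CT)(V,V).
\]
When $CT<1$ this forces $V=0$, so the competing curve is $g$ itself.
\end{proof}

\subsection{Geodesics on $G$ and on $G/K$}

Suppose that $K$ is a closed subgroup of $G$, with Lie algebra $\fk$, such that
\begin{equation}\label{eq:K}
\fg=\fp\oplus\fk,\qquad \Ad_K\fp=\fp,
\end{equation}
and let $\pi\colon G\to M=G/K$ be the projection. The {\it homogeneous metric} on $M$ is the $G$-invariant Riemannian metric
\[
\langle\pi_*(gA),\pi_*(gB)\rangle_M=\langle A,B\rangle,\qquad A,B\in\fp .
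\]
The second condition in \eqref{eq:K} makes it well defined. That condition is equivalent to $[\fk,\fp]\subseteq\fp$ when $K$ is connected, and in general it is part of the $\Ad_K$-invariance of the metric on $\fp$ required in \cite{JML}.

Every smooth curve in $M$ issuing from $\pi(e)$ has a horizontal lift from $e$, by the usual construction. Take any smooth lift $a(t)$ from $e$, write $a^{-1}\dot a=A+B$ with $A\in\fp$ and $B\in\fk$, and solve $\dot k=-Bk$, $k(0)=e$, in $K$. Then $ak$ is a lift with control $\Ad_k^{-1}A\in\fp$.

We can now prove the theorem, which contains \cite[Theorem 1]{JML}.

\begin{theorem}\label{th:main}
Let $G$ be a Lie group, and let $\langle.\,,.\rangle$ be a non-degenerate, symmetric, $\Ad_G$-invariant form on $\fg$ that is positive definite on a subspace $\fp$. Suppose that $\fp^\perp$ is a subalgebra. Then the sub-Riemannian geodesics are exactly the curves
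\[
g(t)=g_0\,e^{t(P+Q)}e^{-tQ},\qquad g_0\in G,\quad P\in\fp,\quad\|P\|=1,\quad Q\in\fp^\perp.
\]
If $K$ is a closed subgroup satisfying \eqref{eq:K}, then the unit speed geodesics of the homogeneous metric on $G/K$ are exactly the projections of those curves for which $P+Q$ is orthogonal to $\fk$.
\end{theorem}

\begin{proof}
These curves are geodesics by Proposition~\ref{prop:suf}. Conversely, by Proposition~\ref{prop:nec}, left invariance and \eqref{eq:shift}, a geodesic agrees with one of them near each interior point of its domain. The curves are real analytic on $\IR$, so two of them that agree on an interval coincide. By connectedness and continuity, the geodesic agrees with a single one on its whole domain.

We turn to $M=G/K$. Non-degeneracy and \eqref{eq:K} give $\fg=\fp^\perp\oplus\fk^\perp$. So for each $A\in\fp$ there is a unique $\hat A\in\fk^\perp$ with $\hat A-A\in\fp^\perp$. Checking the cases $B\in\fp$ and $B\in\fk$ separately, we see that
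\[
\langle\pi_*(gA),\pi_*(gB)\rangle_M=\langle\hat A,B\rangle\qquad\text{for all } A\in\fp,\ B\in\fg .
\]
Given a unit vector $P\in\fp$, let $m(t)$ be the Riemannian geodesic with $m(0)=\pi(e)$ and $\dot m(0)=\pi_*P$. Let $g(t)$ be its horizontal lift from $e$, with control $U$. Each $X\in\fg$ generates a Killing field $Y(\pi(g))=\pi_*(Xg)$ on $M$, and $\frac{d}{dt}\langle\dot m,Y\rangle_M=\langle\dot m,\nabla_{\dot m}Y\rangle_M=0$. Thus
\[
\langle\dot m,Y\rangle_M=\langle\hat U,\Ad_g^{-1}X\rangle=\langle\Ad_g\hat U,X\rangle
\]
is constant for every $X$. Hence $\Ad_g\hat U=\hat P$, and so $U=U_{\hat P}$. Lemma~\ref{lem:int}(a) now gives $g=g_{P,Q}$ with $Q=\hat P-P$, which is the only element of $\fp^\perp$ such that $P+Q\perp\fk$. As $P$ was arbitrary, the two families in the statement contain the same curves issuing from $\pi(e)$. Translation by $g_0\in G$ completes the proof.
\end{proof}

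\end{document}
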